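# Which Excitations Leave a Sensorless Electric Drive Unobservable?

Claude

*Autonomous unpublished manuscript*

## Abstract

Signal injection is the usual remedy for the loss of observability of sensorless drives at zero frequency. This paper asks which smooth excitations fail, when the rotor obeys its mechanical equation with known parameters and an unknown constant load. A trajectory is called *blind* if the linearization along it is unobservable.

For the unsaturated wound-rotor machine with non-zero active flux, all blind trajectories are listed. Under non-zero load they are just the standstill equilibria.

For unsaturated salient brushless machines with small enough viscous friction, consider a compact convex set of currents where the torque is non-zero and the active flux exceeds one quarter of the magnet flux. In such a set, the integral of the squared current derivative stays bounded however long a blind trajectory lasts. Hence no non-constant periodic excitation is blind there, whatever its waveform or frequency. The constant 1/4 is sharp. The bound extends to saturated machines under a condition on the torque map and, without saturation, to finite position errors within the usual motoring quadrant.

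The unsaturated induction machine without viscous friction does have blind oscillations. They obey a sharp speed threshold and an explicit balance between magnetic and kinetic energy.

## 1 Introduction

AC machines are often operated without a shaft sensor, the mechanical variables being reconstructed from voltages and currents. This reconstruction breaks down at standstill for the synchronous machine (SM), and at zero stator frequency for the induction machine (IM). The currents are then deliberately made to vary.

Koteich, Duc, Maloum and Sandou (2016) give a unified account of these phenomena. An SM passes their rank test when the rotor speed $\omega$ differs from the angular velocity $\omega_{\mathcal O}$ of an *observability vector* (up to an approximation in the wound-rotor case). An IM in steady state passes it away from an *unobservability line*. For the wound-rotor SM (WRSM), they propose to inject a signal in the field winding.

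These conditions are only sufficient. The SM test fails, for instance, at standstill whenever the observability vector changes in length but not in direction. It is also derived with the speed dynamics neglected. Yet an injected current shakes the rotor, and this motion may reinforce or cancel the electromagnetic information. This raises the question studied here: *which non-constant excitations really leave the drive unobservable?*

### 1.1 State-of-the-art of unobservable operation

Low-order rank conditions are given by Canudas de Wit et al. (2000) for the IM and by Koteich et al. (2015, 2016) for SMs. Basic et al. (2008) prove that zero-frequency steady states are unobservable to first order under an unknown constant load, even with saturation.

Particular excitations are known to help. High-frequency injection is analyzed by averaging in Jebai et al. (2012) and Combes et al. (2015). Low-frequency injection exploits the mechanical response (Basic et al., 2011), and its small-signal interference with saliency is known (Eskola and Tuusa, 2005).

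For the interior permanent magnet SM (IPMSM), Ortega et al. (2019) construct a global observer that needs no mechanical model. They assume $|(L_d-L_q)i_s|<\psi_r$, and their standstill condition requires the current derivative to be persistently exciting in both directions of the plane.

The closest work in method is that of Ibarra-Rojas et al. (2004). They describe the indistinguishable trajectories of the IM by a differential equation, and deduce that the IM is neither observable nor detectable for all inputs. That idea is borrowed here. We know of no earlier determination of where such dynamics can oscillate.

### 1.2 Paper contribution

Section 2 gives the definitions and a Wronskian estimate. Section 3 classifies the blind trajectories of the WRSM with non-zero active flux. It then treats salient brushless SMs with small friction. In the current regions described in the abstract, the single condition $di_s/dt\notin L^2(0,\infty)$ is shown to suffice, with no time-scale separation and no second direction of excitation. Section 4 locates the blind oscillations of the IM.

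Throughout, inputs are smooth, windings are sinusoidally distributed, all parameters including the inertia are known, and the load is an unknown constant. Magnetic circuits are linear except in Section 3.3. The results are analytical, and no simulation or experiment is reported.

## 2 Blind trajectories of dynamical systems

The plane is identified with $\mathbb C$, with $j^2=-1$, $u\cdot v=\operatorname{Re}(\bar uv)$ and $u\times v=\operatorname{Im}(\bar uv)$. The letter $I$ denotes a compact time interval of length $|I|>0$.

### 2.1 Definitions

**Definition 2.1.** A trajectory is *blind* on $I$ if the system linearized along it, with the input unchanged, has a non-zero solution whose output vanishes on $I$. Two distinct trajectories are *twins* on $I$ if they have the same input and output on $I$. Rotor angles are compared modulo $2\pi$.

**Remark 2.2.** Along a blind trajectory, the observability matrices of all orders are rank deficient at every instant. If a trajectory is not blind, the map from the initial state to the output has an injective differential. The given input then distinguishes all nearby initial states.

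### 2.2 A Wronskian estimate

**Lemma 2.3.** Let $N\ge1$, $T_0>0$, $|I|\ge T_0$ and $0\le f\le 1/(N+N^2)$. Let $y,\mathcal F:I\to\mathbb R^2$ be smooth, with
$$\ddot y+f\dot y=\mathcal F-k$$
for some constant vector $k$. Suppose that, for one fixed choice of sign,
$$|y|,|\mathcal F|\le N,\qquad |\dot{\mathcal F}|\le N|\dot y|,\qquad \pm\,\dot y\times\dot{\mathcal F}\ge|\dot y|^2/N .$$
Then $E=\int_I|\dot y|^2dt$ is bounded by a constant depending only on $N$ and $T_0$.

**Proof.** Below, $C$ denotes constants depending only on $N$ and $T_0$. Take a fixed smooth bump $\chi$ of integral one, supported in a subinterval of length $T_0$. Then
$$k=\int\chi\mathcal F-\int(\ddot\chi-f\dot\chi)y,$$
so $|k|\le C$. The function $\dot y+fy$ therefore has a bounded derivative. It also has a bounded mean on every subinterval of length $T_0$. Hence $|\dot y|,|\ddot y|\le C$ on $I$.

Differentiation gives $\dddot y+f\ddot y=\dot{\mathcal F}$. Taking the dot product with $\dot y$ and integrating by parts yields
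$$\int_I|\ddot y|^2\le C+NE.$$
Taking the cross product shows that the bounded function $W=\dot y\times\ddot y$ satisfies
$$\dot W+fW=\dot y\times\dot{\mathcal F}.$$
Since $2|W|\le|\dot y|^2+|\ddot y|^2$, integration gives
$$\frac EN\le C+\frac f2(1+N)E\le C+\frac E{2N}.\qquad\blacksquare$$

### 2.3 Two classical theorems

The following results will be used to construct blind oscillations.

*Lyapunov center theorem* (Meyer et al., 2009). Let an equilibrium of a smooth Hamiltonian system have simple eigenvalues $\pm j\nu\ne0$, and no other eigenvalue in $j\nu\mathbb Z$. Then a family of non-constant periodic orbits shrinks to it.

*Hopf theorem* (Marsden and McCracken, 1976). Consider a smooth one-parameter family of planar vector fields with an equilibrium. Suppose that the trace of the Jacobian crosses zero with non-zero derivative, at a parameter where the determinant is $\nu^2>0$. Then non-constant periodic orbits shrink to the equilibrium, for parameters tending to the critical one, and their periods tend to $2\pi/\nu$.

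## 3 Blind trajectories of synchronous machines

### 3.1 SM model

Let $\Lambda$, $\mathcal I$ and $\mathcal V$ be the winding fluxes, currents and voltages. The input is $\mathcal V$, the output is $\mathcal I$, and
$$\dot\Lambda=\mathcal V-\mathfrak R\mathcal I,\qquad \ddot\theta+f\dot\theta=\kappa\mathcal T-\ell,\qquad\dot\ell=0. \tag{1}$$
Here $\theta$ is the electrical angle, $\omega=\dot\theta$, $p$ is the number of pole pairs, $J$ is the inertia and $\kappa=p^2/J$. The motor torque is $p\mathcal T$, the load torque is $J\ell/p$, and $Jf\ge0$ is the viscous friction coefficient. The incremental inductance matrix is positive definite.

The stator current is $i_s$ in the stationary frame and $n=i_d+ji_q=e^{-j\theta}i_s$ in the rotor frame. Put
$$L_\Delta=L_d-L_q,\qquad A=L_\Delta i_d+M_fi_f,\qquad B=L_\Delta i_q .$$
For brushless machines, $M_fi_f$ is replaced by the magnet flux $\psi_r\ge0$. The case $\psi_r=0$ is the reluctance machine (SyRM).

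The quantity $A$ is the active flux (Boldea et al., 2008), and $A+jB$ is the observability vector of the brushless machines. The stator flux is $L_qi_s+Ae^{j\theta}$, the field flux of the WRSM is $L_fi_f+M_fi_d$, and $\mathcal T=Ai_q$.

Linearize (1) with zero current variation. A trajectory is blind if and only if there are a function $\xi\not\equiv0$ and constants $c,\eta$ such that
$$\xi\,\partial_\theta\Lambda=c,\qquad \ddot\xi+f\dot\xi=\kappa\,\xi\,\partial_\theta\mathcal T-\eta . \tag{2}$$
Here $\xi$ and $\eta$ are the variations of $\theta$ and $\ell$. The derivative $\partial_\theta$ is taken at fixed $\mathcal I$, so $\partial_\theta n=-jn$.

As an introductory example, take the surface magnet machine, with $L_\Delta=0$ and $\psi_r>0$. The first equation of (2) makes $\xi$ and $\theta$ constant. Then (1) makes $i_q$ constant, and the second equation of (2) makes $i_d$ constant. Only standstill equilibria are blind, in agreement with the principle of low-frequency injection.

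### 3.2 WRSM observability

**Theorem 3.1.** Let $M_f\ne0$ and $f\ge0$. A WRSM trajectory on which $A$ does not vanish is blind on $I$ if and only if $\omega\equiv0$ and one of the following holds:

(a) the three currents are constant;

(b) $i_q\equiv0$, and $\left(\dfrac{d^2}{dt^2}+f\dfrac d{dt}\right)\dfrac1A+\kappa i_d$ is constant.

**Proof.** The first equation of (2) reads
$$\xi(B+jA)e^{j\theta}=c_s,\qquad \xi i_q=b,$$
with constants $c_s$ and $b$. Since $A\ne0$ and $\xi\not\equiv0$, we have $c_s\neq0$, so $\xi$ never vanishes.

Both $\xi B=L_\Delta b$ and $(\xi A)^2=|c_s|^2-L_\Delta^2b^2$ are constant. Thus $\xi A$ is a constant $a\neq0$, and $\theta$ is constant. By (1), $\mathcal T=ab/\xi^2$ is constant too.

Note that $\partial_\theta\mathcal T=Bi_q-Ai_d$. If $b\ne0$, then $\xi$, $A$ and $i_q$ are constant. The second equation of (2) makes $i_d$ constant, and hence $i_f$, which gives (a). If $b=0$, then $i_q\equiv0$ and $\xi=a/A$, and that equation becomes (b).

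Conversely, (2) is solved by $\xi=1$ in case (a) and by $\xi=1/A$ in case (b). $\blacksquare$

**Remark 3.2.** Case (b) requires zero load. Under non-zero load, therefore, any variation of any current removes blindness, on however short an interval.

At zero load, every smooth positive periodic $A(t)$ is realized by a blind injection, with $i_d$ defined by (b). However, a non-constant periodic field current with constant $i_d$ is never blind over a period. Indeed, a periodic $u$ with $\ddot u+f\dot u$ constant is itself constant. This justifies the field injection of Koteich et al. (2016) even at unloaded standstill, where their determinant vanishes identically.

### 3.3 Brushless SMs observability

Saturation is allowed in this subsection. Let $\mathcal E(n)$ be the smooth magnetic co-energy, so that
$$\Lambda=e^{j\theta}\nabla\mathcal E(n),\qquad\mathcal T(n)=-\nabla\mathcal E(n)\cdot jn .$$
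Put $g=\nabla\mathcal T$ and $H=\nabla^2\mathcal T$. Since $\Lambda$ and $\mathcal T$ are the partial derivatives of $\mathcal E(e^{-j\theta}i_s)$ in $i_s$ and $\theta$, we have
$$\partial_\theta\Lambda=e^{j\theta}g,\qquad\partial_\theta\mathcal T=-g\cdot jn .$$
Where $H$ is invertible, define
$$P=g\cdot n-jg\cdot H^{-1}(jg),\qquad Q=g\cdot H^{-1}g,\qquad S=-jg\cdot H^{-1}g .$$

For an unsaturated machine with $L_\Delta\ne0$, one has $g=B+jA$ and $H=L_\Delta\begin{pmatrix}0&1\\1&0\end{pmatrix}$. Therefore
$$P=(4A-\psi_r)\,i_q,\qquad Q=2A\,i_q,\qquad S=(A^2-B^2)/L_\Delta. \tag{3}$$

**Theorem 3.3.** Let $T_0>0$, and let $K$ be a compact convex set of rotor-frame currents on which $H$ is invertible and $PQ>0$. There are $f_0>0$, depending on the machine and $K$, and $C$, depending also on $T_0$, with the following property.

If $f\le f_0$ and $|I|\ge T_0$, every trajectory that is blind on $I$, with $n(t)\in K$ on $I$, satisfies
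$$\int_I\left(\omega^2+\Big|\frac{di_s}{dt}\Big|^2\right)dt\le C. \tag{4}$$
In particular, let $f\le f_0$, and let $n(t)\in K$ and $\omega(t)$ have a common period. If the trajectory is blind over one period, it is a standstill equilibrium.

For an unsaturated IPMSM or SyRM, the hypothesis holds on every compact convex set where $i_q\ne0$ and $A>\psi_r/4$.

**Proof.** As $Q\ne0$, the vector $g$ does not vanish on $K$. The first equation of (2) is
$$\xi e^{j\theta}g(n)=c. \tag{5}$$
Hence $c\neq0$, and the variation can be scaled so that $\xi=1/|g|$. This is bounded above and below by positive constants.

Moreover, $\theta+\arg g$ is constant. In the unsaturated case this is the equality $\omega=\omega_{\mathcal O}$. Since $K$ is compact and convex, $\arg g$ has a bounded continuous branch on it. Thus $y=(\theta-\theta(t_0),\xi)$ is bounded in terms of $K$, for any $t_0\in I$.

By (1) and (2), $\ddot y+f\dot y=\mathcal F-k$, with
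$$\mathcal F=\kappa\,(\mathcal T,\;-\xi g\cdot jn),\qquad k=(\ell,\eta).$$
Differentiating (5) gives
$$\frac d{dt}(\xi g)=-\omega\xi\,jg,\qquad \dot n=-H^{-1}\Big(\omega\,jg+\frac{\dot\xi}\xi\,g\Big). \tag{6}$$
Consequently $\dot{\mathcal F}_1=\kappa\,g\cdot\dot n$ and $\dot{\mathcal F}_2=\kappa\xi\,(\omega\,g\cdot n+jg\cdot\dot n)$. Substituting $\dot n$ gives
$$\dot{\mathcal F}=\kappa\begin{pmatrix}S&-Q/\xi\\ \xi P&S\end{pmatrix}\dot y. \tag{7}$$
The diagonal entries are equal, so they cancel in the cross product:
$$\dot y\times\dot{\mathcal F}=\kappa\Big(\xi P\,\omega^2+\frac Q\xi\,\dot\xi^2\Big).$$
On $K$, the functions $P$ and $Q$ have one common sign and are bounded away from zero. Lemma 2.3 therefore applies, with $N$ depending only on the machine and $K$. By (6), $|di_s/dt|=|\dot n+j\omega n|$ is at most a constant times $|\dot y|$. This proves (4).

In the periodic case, $\xi=1/|g(n)|$ is smooth and periodic on $\mathbb R$. The first equation of (6) and the second of (2) are identities between periodic functions. Holding over one period, they hold for all time. Then (4) forces its periodic integrand to vanish.

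The last assertion follows from (3). $\blacksquare$

**Remark 3.4.** Given the prior knowledge $n\in K$, blindness is excluded once $|I|\ge T_0$ and $\int_I|di_s/dt|^2>C$. This test uses only the measured current, whereas evaluating $\omega-\omega_{\mathcal O}$ requires the unknown position. The constant $C$ has not been optimized.

### 3.4 Sharpness of the conditions

**Proposition 3.5.** Consider an unsaturated IPMSM with $\psi_r>0$, $L_\Delta\ne0$ and $f=0$. Non-constant periodic blind trajectories exist with currents arbitrarily close to each of the following points:

(i) the loaded point $A=B=A_0$, for any $A_0\in(0,\psi_r/4)$;

(ii) the unloaded point $A=A_0$, $i_q=0$, for any $A_0>0$, provided that $L_d<L_q$.

Thus the constant $1/4$ cannot be lowered, and the condition $i_q\neq0$ cannot be removed.

**Proof.** (i) Since $H$ is invertible, (5) defines $n$ locally as a function of $y=(\theta,\xi)$. This gives an autonomous system $\ddot y=\mathcal F(y)-k$. Each of its solutions is a blind trajectory, with the voltage defined by (1). Choose $k$ so that the given point is an equilibrium.

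The Jacobian of $\mathcal F$ is the matrix in (7). Its diagonal entries are equal, so locally
$$(\mathcal F_2-k_2)\,d\theta+(\mathcal F_1-k_1)\,d\xi=dV$$
for some function $V$. The system is therefore Hamiltonian, with momenta $p_\theta=\dot\xi$, $p_\xi=\dot\theta$ and Hamiltonian $p_\theta p_\xi-V$.

By (3), $S=0$ and $PQ<0$ at the equilibrium. The four eigenvalues are $\pm\nu$ and $\pm j\nu$, where $\nu^2=\kappa\sqrt{-PQ}$. The Lyapunov center theorem applies.

(ii) Take $\theta$ constant, $i_q=0$, $\ell=0$ and $\xi=1/A$. Then (5) holds. For a suitable $\eta$, the second equation of (2) becomes
$$\ddot\xi=\frac\kappa{|L_\Delta|}\Big(\frac1\xi-A_0\Big).$$
The potential $A_0\xi-\ln\xi$ has a single minimum and tends to infinity at both ends of $(0,\infty)$. All solutions are therefore periodic. $\blacksquare$

In case (ii), the angular frequency tends to $pA_0/\sqrt{J|L_\Delta|}$ at small amplitude. This family is an exact, finite-amplitude form of the interference between saliency and mechanical response recalled in Section 1.1.

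### 3.5 Finite position errors

Blindness concerns infinitesimal errors. Finite errors are now considered in the quadrant where the reluctance torque does not oppose the magnet torque:
$$\mathcal D=\{n:\ i_q>0,\ L_\Delta i_d\ge0,\ A>0\}.$$

**Theorem 3.6.** Consider an unsaturated IPMSM or SyRM with $L_\Delta\neq0$. Let $K\subset\mathcal D$ be compact and let $T_0>0$. There are $f_0>0$ and $C$ with the following property.

If $f\le f_0$, and two trajectories whose rotor-frame currents both stay in $K$ are twins on $I$, with $|I|\ge T_0$, then
$$\int_I|di_s/dt|^2\,dt\le C.$$
Hence, if $di_s/dt\notin L^2(0,\infty)$, the terminal signals determine the position, speed and load uniquely among trajectories that stay in $K$.

**Proof.** Since $\mathcal D$ is convex, $K$ may be assumed convex. The currents $n_k=e^{-j\theta_k}i_s$ make an angle smaller than $\pi/2$. We can thus write $\theta_{1,2}=\mu\pm\gamma$ with $|\gamma|<\pi/4$.

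Let $\Psi_k=\psi_r+L_\Delta n_k$ be the two observability vectors. In this proof, $\Psi=A+jB$ denotes their mean. It corresponds to $(n_1+n_2)/2\in K$. So $A\ge\psi_r$, and both $A$ and $B/L_\Delta$ are bounded below by positive constants.

The flux is
$$\Lambda=\tfrac12(L_d+L_q)i_s+\tfrac12L_\Delta\bar i_se^{2j\theta}+\psi_re^{j\theta}.$$
By (1), the difference $\Lambda_1-\Lambda_2=2j\sin\gamma\;e^{j\mu}\bar\Psi$ is constant. If it were zero, the angles would coincide, and so would the loads. After exchanging the twins and rotating the stationary frame if necessary, we get
$$\Psi=\frac{\rho\,e^{j\mu}}{\sin\gamma},\qquad 0<\gamma<\frac\pi4,\qquad|\mu|<\frac\pi2,$$
with a constant $\rho>0$. Put $s=\tan\gamma\in(0,1)$. The ratio $\rho/s=|\Psi|\cos\gamma$ is bounded above and below by positive constants.

Now $\Psi_{1,2}=\Psi\mp js(\Psi-\psi_r)$ and $\mathcal T_k=\operatorname{Im}(\Psi_k^2)/(2L_\Delta)$. Take the half-sum and half-difference of the two mechanical equations. They show that the bounded vector $y=(\mu,\gamma/\rho)$ satisfies $\ddot y+f\dot y=\mathcal F-k$, with $k$ constant and
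$$\mathcal F=\frac\kappa{L_\Delta}\Big(AB(1-s^2)+\psi_rBs^2,\;\ \frac s\rho\,(B^2-A^2+\psi_rA)\Big).$$
Using $\partial_\mu\Psi=j\Psi$, $\partial_\gamma\Psi=-\Psi/s$ and $\partial_\gamma s=1+s^2$, one finds
$$\frac{\partial\mathcal F_1}{\partial y_1}=\frac{\partial\mathcal F_2}{\partial y_2}=\frac\kappa{L_\Delta}\big[(A^2-B^2)(1-s^2)+\psi_rAs^2\big],$$
$$\frac{\partial\mathcal F_2}{\partial y_1}=\frac{\kappa B}{L_\Delta}\,\frac s\rho\,\big[4A-\psi_r\big],$$
$$-\frac{\partial\mathcal F_1}{\partial y_2}=\frac{\kappa B}{L_\Delta}\,\frac\rho s\,\big[2A-\psi_rs^2+2(A-\psi_r)s^4\big].$$
The last two brackets are at least $A$. Thus $\mathcal F$ and its Jacobian are bounded, and $\dot y\times\dot{\mathcal F}$ is positive definite in $\dot y$, uniformly in $\rho$. Lemma 2.3 bounds $\int_I|\dot y|^2$.

Finally,
$$L_\Delta i_s=\frac{e^{j\mu}(\Psi-\psi_r)}{\cos\gamma},\qquad\dot\Psi=\Big(j\dot y_1-\frac\rho s\,\dot y_2\Big)\Psi,\qquad\dot\gamma=\rho\,\dot y_2 .$$
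So $|di_s/dt|$ is at most a constant times $|\dot y|$. $\blacksquare$

## 4 Blind trajectories of induction machines

### 4.1 IM model

The sixth-order model of Koteich et al. (2016) is used. Its output is $i_s$, and it has a constant resistant torque and no viscous term. Its stator equation can be written as
$$L_\sigma\frac{di_s}{dt}+k_r\frac{d\Psi_r}{dt}=v_s-R_si_s. \tag{8}$$
Measure time in units of the rotor time constant $\tau_r$, and put
$$w=\tau_r\omega_e,\qquad\phi=\frac{\Psi_r}{\psi_0},\qquad\iota=\frac{Mi_s}{\psi_0},\qquad\psi_0=\frac{\sqrt{JL_r}}{p\,\tau_r}.$$
With $\ell$ the scaled load, the other equations become
$$\dot\phi=-(1-jw)\phi+\iota,\qquad\dot w=\phi\times\iota-\ell,\qquad\dot\ell=0. \tag{9}$$
The steady states with constant non-zero $\phi$ make up, for each flux level, the unobservability line.

### 4.2 Reduction to a planar system

For real constants $\ell,\eta,\varepsilon$, consider on $r>0$ the system
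$$\begin{aligned}(1+r^2)\,\dot m&=F:=-\ell+\varepsilon^2m-r^2m(1+m^2),\\ (r^{-2}-1)\,\dot r&=G:=\eta+r(1-m^2)+\varepsilon^2/r,\end{aligned} \tag{10}$$
together with the formulas
$$w_{1,2}=m\pm\varepsilon/r,\qquad\phi_{1,2}=r(1-jm)\pm j\varepsilon,\qquad\ell_{1,2}=\ell\pm\varepsilon\eta. \tag{11}$$

**Lemma 4.1.** Consider trajectories whose flux is not identically zero. Up to a fixed rotation of the frame, twins are exactly the pairs given by (11) and smooth solutions of (10) with $\varepsilon\ne0$. Blind trajectories are exactly those obtained with $\varepsilon=0$.

**Proof.** For twins, (8) shows that $\phi_1-\phi_2$ is constant. Then (9) gives $(1-jw_1)\phi_1=(1-jw_2)\phi_2$. So for some complex function $\zeta$,
$$\phi_1=\zeta(1-jw_2),\qquad\phi_2=\zeta(1-jw_1),\qquad\phi_1-\phi_2=j(w_1-w_2)\zeta .$$
If the constant were zero, $w_1-w_2$ would be affine in time and would vanish wherever $\phi_1\neq0$. The trajectories would then coincide. Hence $\zeta$ never vanishes and has a fixed direction. Rotate the frame so that $\zeta=r>0$. Then $w_1-w_2=2\varepsilon/r$ with $\varepsilon\ne0$ constant, which gives (11).

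By (9),
$$\phi_1\times\iota=\phi_1\times\dot\phi_1-w_1|\phi_1|^2=-r^2\dot w_2-r^2w_1(1+w_2^2).$$
Therefore
$$\dot w_1+r^2\dot w_2=-r^2w_1(1+w_2^2)-\ell_1,$$
and the same holds with the indices exchanged. The half-sum, and the half-difference divided by $-\varepsilon$, give (10).

For a blind trajectory, the variation $\delta\phi$ is constant and $(1-jw)\,\delta\phi=j\,\delta w\,\phi$. As above, $\delta\phi\ne0$. After a rotation and a scaling of the variation,
$$\phi=r(1-jw),\qquad\delta w=1/r,\qquad\delta\phi=j .$$
With $m=w$, the mechanical equation is the first line of (10). Its variation is $-\dot r/r^2=-\operatorname{Re}\iota-\eta$, where $\eta=\delta\ell$. Since $\operatorname{Re}\iota=\dot r+r(1-m^2)$, this is the second line.

Conversely, given a solution of (10), define $\iota=\dot\phi_1+r(1-jw_1)(1-jw_2)$ and define $v_s$ by (8). The computations above then reverse. $\blacksquare$

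### 4.3 Blind oscillations around the unobservability line

**Theorem 4.2.** Suppose that the rotor flux describes on $I$ a closed curve that is not a single point.

(i) If the trajectory is blind on $I$, then at some instant
$$\tau_r|\omega_e|>1\qquad\text{and}\qquad\frac{|\Psi_r|^2}{2L_r}=J\Big(\frac{\omega_e}p\Big)^2. \tag{12}$$

(ii) If it has a twin on $I$, then at some instant
$$\tau_r^2(\omega_{e1}^2+\omega_{e2}^2)>2\qquad\text{and}\qquad\frac{\Psi_{r1}\cdot\Psi_{r2}}{2L_r}=J\Big(\frac{\omega_{e1}+\omega_{e2}}{2p}\Big)^2 .$$

Conversely, every zero-frequency steady state satisfying (12) is a limit of periodic blind trajectories with non-constant current. It is also a limit of periodic twins with non-constant current. In both cases the angular frequency tends to
$$\frac{2m^2}{\tau_r}\sqrt{\frac{m^4+6m^2+1}{(3m^2+1)(m^2-1)}},\qquad m=\tau_r\omega_e. \tag{13}$$

**Proof.** By Lemma 4.1, $(m,r)$ is a non-constant closed solution of (10). Put
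$$D=r^2(1+m^2)-\varepsilon^2-2m^2=\phi_1\cdot\phi_2-2m^2 .$$
We show that at some instant $m\ne0$, $r>1$ and $D=0$. At such an instant $r^2(1+w_1w_2)=2m^2$, so $1+w_1w_2<2m^2$. This is the inequality $w_1^2+w_2^2>2$. Undoing the scaling then gives (i) and (ii).

*Step 1: the sign of $m$.* A function with equal values at the ends of $I$ cannot meet a level at which its derivative always has the same strict sign. If $\ell\ne0$, this applies to the level $m=0$. If $\ell=0$, uniqueness for the first line of (10) shows that $m$ either never vanishes or vanishes identically.

If $m\equiv0$, then $r$ is non-constant. Its range contains a level $r\ne1$ with $G(0,r)\ne0$, and the same principle gives a contradiction. By the symmetry $(m,\ell)\mapsto(-m,-\ell)$, we may assume $m>0$.

*Step 2: a Jordan curve.* On the singular line $r=1$, the second line of (10) forces $m^2=1+\eta+\varepsilon^2$. So the solution can meet this line at only one point $X$. Off the line, (10) is a smooth vector field.

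Identify the two ends of $I$. Either the solution is a periodic orbit avoiding the line, or it contains an arc from $X$ to $X$ that otherwise avoids the line. Such an arc is simple, since by uniqueness a self-intersection would prevent it from reaching $X$. In both cases we obtain a rectifiable Jordan curve $\mathcal C$ that follows (10). Except possibly for $X$, it lies in $r<1$ or in $r>1$.

*Step 3: the region $r<1$ is excluded.* The function
$$\Phi=-\ell\arctan m+\frac{\varepsilon^2}2\ln\big(r^2(1+m^2)\big)+\frac{r^2}2(1-m^2)+\eta r$$
has partial derivatives $\Phi_m=F/(1+m^2)$ and $\Phi_r=G$. Hence
$$\dot\Phi=\frac{1+r^2}{1+m^2}\,\dot m^2+(r^{-2}-1)\,\dot r^2 .$$
If $\mathcal C$ lay in $r\le1$, then $\Phi$ would increase strictly around it, which is impossible.

*Step 4: a Bendixson–Dulac argument in $r>1$.* The form
$$G\,dm-\frac{r^{-2}-1}{1+r^2}\,F\,dr$$
is smooth on $r>0$ and vanishes along $\mathcal C$. We have
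$$F_m=\varepsilon^2-r^2(1+3m^2),\qquad G_r=1-m^2-\varepsilon^2/r^2,$$
so its exterior derivative is $-2D(1+r^2)^{-1}\,dm\wedge dr$. By Green's theorem, $D$ vanishes at a point inside $\mathcal C$. This point lies in the quadrant $m>0$, $r>1$.

In that quadrant, the zero set of $D$ is the graph
$$r^2=\frac{2m^2+\varepsilon^2}{1+m^2},\qquad m>\sqrt{\max(0,1-\varepsilon^2)} .$$
It is connected and unbounded, so it meets $\mathcal C$. This proves (i) and (ii).

*Step 5: the converse.* Any point $(m,r)$ with $r>1$ is an equilibrium of (10) for suitable $\ell$ and $\eta$, which depend smoothly on it. Using $F_r=-2rm(1+m^2)$ and $G_m=-2rm$, the Jacobian there satisfies
$$\operatorname{tr}=-\frac{2r^2D}{r^4-1},\qquad\det\big|_{\varepsilon=0}=\frac{r^4(m^4+6m^2+1)}{r^4-1}>0 .$$
A steady state satisfying (12) corresponds to $\varepsilon=0$, $|m|>1$ and $r^2=2m^2/(1+m^2)>1$.

Keep $m$ fixed and use the equilibrium value of $r$ as the parameter. Since $\partial_rD\ne0$, the Hopf theorem gives periodic orbits, and $\sqrt{\det}/\tau_r$ equals (13). The same argument applies for each small $\varepsilon\ne0$, at $r^2=(2m^2+\varepsilon^2)/(1+m^2)$. Letting $\varepsilon\to0$ gives the twins.

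Finally, $\operatorname{Re}\iota=\dot r/r^2-\eta$ along (10). On a periodic orbit, a constant current would thus make $r$ constant, and then $G=0$ would make $m$ constant. $\blacksquare$

**Remark 4.3.** The equality in (12) says that the magnetic energy $|\Psi_r|^2/(2L_r)$ is twice the kinetic energy of the rotor. The IM of Koteich et al. (2016) has $p=4$, $J=10^{-2}$ kg·m², $L_r=1.033\times10^{-4}$ H and $R_r=1.5$ mΩ. At a flux of 0.01 Wb, (12) selects the points of the unobservability line with $|\omega_e|\approx28$ rad/s and a braking torque of about 7.4 N·m. By (13), the blind frequency there is about 18 Hz.

## 5 Conclusions

The excitations that fail to make a sensorless drive observable have been studied, for known parameters and an unknown constant load. For unsaturated machines, the conclusions are the following.

- A WRSM with non-zero active flux and non-zero load is blind only at standstill with constant currents.
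- An IPMSM or SyRM has no non-constant periodic blind regime in a compact convex current set where the torque is non-zero and $A>\psi_r/4$, provided that friction is small enough for that set. Neither condition on the currents can be dropped.
- An IM without viscous friction has no blind flux cycle while $\tau_r|\omega_e|\le1$. Above this speed, blind cycles branch from the zero-frequency steady states that satisfy (12).

Large friction and time-varying loads are not covered. For SMs, finite position errors are treated only for brushless machines in the quadrant $\mathcal D$.
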